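# STRONG VECTOR EQUILIBRIUM PROBLEMS ON BOUNDED SETS IN LOCALLY BOUNDED FUNCTION SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask in which locally bounded spaces compactness can be replaced by boundedness in the existence theory for strong vector equilibrium problems. We answer the question for quasi-Banach function spaces and for $C$-quasimonotone bifunctions satisfying the usual sign continuity, convexity and closedness assumptions. All such problems on all nonempty closed bounded convex sets have solutions if and only if the space contains no isomorphic copy of $c_0$ or $\ell_1$. For the Lorentz spaces $L^{p,q}(0,1)$, this happens exactly when $p\ge1$ and $q\ne1,\infty$. In particular, it happens in $L^{1,q}(0,1)$, $1<q<\infty$, a space with no nonzero continuous linear functional. Our main tool is an extension of James's criterion for weak compactness to complete metrizable spaces that need not be locally convex.

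*2020 Mathematics Subject Classification*: 49J40, 46A16, 46E30.

*Key words and phrases*: Vector equilibrium problems, Existence results, Locally bounded spaces, Convex compactness, Lorentz spaces.

## 1. Introduction

Let $X$ and $Y$ be real Hausdorff topological vector spaces, $K\subseteq X$ a nonempty convex set and $C\ne\{\mathbf 0\}$ a closed convex pointed cone in $Y$. Given $f:K\times K\to Y$, the *strong vector equilibrium problem* (in short, SVEP) asks for $\bar x\in K$ with

$$f(\bar x,y)\in C,\quad\forall y\in K.\tag{1}$$

Its solution set is denoted by $S_K$. For $Y=\mathbb R$ and $C=[0,\infty)$, it is the equilibrium problem of Blum and Oettli [6].

Bianchi and Pini [5] studied quasimonotone equilibrium problems in reflexive Banach spaces, where closed bounded convex sets are weakly compact. Ansari, Farajzadeh and Schaible [2] treated SVEP in locally bounded spaces, with $L^p$, $0<p<1$, as their example. Such a space may have no useful weak topology, and the existence theorems of [2] all assume a compactness condition. This suggests the following question.

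*In which locally bounded spaces is SVEP solvable on every closed bounded convex set?*

Among Banach spaces, these are the reflexive ones. We prove that a quasi-Banach function space has this property if and only if it contains neither $c_0$ nor $\ell_1$ (Theorem 4). In function spaces without $c_0$, such as $L^p$, and in $L^0$, we also identify the individual closed bounded convex sets on which SVEP is always solvable. They are the sets $K$ for which $K-K$ contains no $\ell_1$-sequence (Theorems 2 and 3). The Lorentz spaces are classified in Corollary 2.

For Banach lattices, Theorem 4 amounts to Lozanovskii's characterization of reflexivity; see [20, Theorem 1.c.5]. Guerre and Lapresté [12] obtained a related result for stable Banach spaces. Both results rest on duality. Without local convexity, the closest work known to us is that of Žitković [21]. He introduced convex compactness, proved a KKM theorem for it, and showed that closed bounded convex sets of *nonnegative* random variables have this property. His argument, like the theorem of Komlós [18], does not cover the signed sets considered here; see Example 1.

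Our proof has two main steps. Theorem 1 extends the criterion of James [13] to all complete metrizable spaces, by showing that approximate convex cluster points can be turned into exact ones. Lemma 4 then shows that, for convergence in probability, the only obstruction is the Cauchy distribution. For this second step we adapt ideas of Aldous [1] and of Krivine and Maurey [19]; see also Bastero [4]. Approximate cluster points also occur, as random correctors, in the weak law of large numbers of Karatzas and Schachermayer [17].

## 2. Preliminaries and Basic Results

An *F-space* is a complete metrizable topological vector space. Its topology is given by an F-norm $\rho\le1$, which is subadditive and satisfies $\rho(tx)\le\rho(x)$ for $|t|\le1$; see [16]. Distances are taken with respect to $\rho$. All linear combinations are finite unless stated otherwise. We often use

$$\rho\Big(\sum_n a_nx_n\Big)\le\sum_n\rho(x_n)\quad\text{if all }|a_n|\le1.\tag{2}$$

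For a bifunction $f$, put $\Gamma(x)=\{y\in K:f(x,y)\in-C\}$. The following definition collects the assumptions on $f$ in [2, Proposition 2], apart from compactness.

**Definition 1.** A bifunction $f:K\times K\to Y$ is called *admissible* if, for all $x,y,z\in K$,

(i) $f(x,x)=\mathbf 0$;

(ii) $y\notin\Gamma(x)$ implies $x\in\Gamma(y)$ ($C$-quasimonotonicity);

(iii) $f(u,y)\in C$ for all $u\in\,]x,y[$ implies $f(x,y)\in C$ (upper sign continuity);

(iv) $f(x,y)\notin C$ and $f(x,z)\in-C$ imply $f(x,u)\notin C$ for all $u\in\,]y,z[$;

(v) $\Gamma(x)$ is convex and closed in $K$.

The set $K$ has the *equilibrium property* if $S_K\ne\emptyset$ for every admissible $f$.

**Definition 2.** Let $X$ be an F-space.

(i) A closed convex set is *convexly compact* [21] if every family of its closed convex subsets with the finite intersection property has a common point.

(ii) A *convex cluster point* of a sequence $(x_n)$ is a point of $\bigcap_n\overline{\mathrm{co}}\{x_k:k\ge n\}$. Equivalently, it is a limit of *convex blocks* of $(x_n)$, that is, of convex combinations supported on successive disjoint sets of indices.

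(iii) A sequence $(x_n)$ is *convexly separated* if
$$\inf_n\mathrm{dist}\big(\mathrm{co}\{x_1,\dots,x_n\},\mathrm{co}\{x_k:k>n\}\big)>0.$$

(iv) A sequence $(y_n)$ is an *$\ell_1$-sequence* if the set $\{\sum a_ny_n:\sum|a_n|=1\}$ is bounded and has positive distance from $0$.

In a quasi-Banach space, (iv) means equivalence to the unit vector basis of $\ell_1$.

The first lemma combines an alternative going back to Aussel and Hadjisavvas [3] (see [2, Lemmas 1 and 3]) with the KKM argument of [21].

**Lemma 1.** *Let $K$ be a closed convex subset of an F-space and $f$ an admissible bifunction. Assume that, for some nonempty compact convex $B\subseteq K$, the set $G=\bigcap_{x\in B}\Gamma(x)$ is empty or convexly compact. Then $S_K\ne\emptyset$.*

*Proof.* We first find $z\in K$ and a neighborhood $V$ of $z$ such that $z\in\Gamma(w)$ for all $w\in V\cap K$.

Suppose that some $z\in\mathrm{co}\{x_1,\dots,x_n\}$, with $x_j\in K$, lies in none of the sets $\Gamma(x_j)$. Choose $V$ disjoint from these closed sets. For $w\in V\cap K$, condition (ii) gives $x_j\in\Gamma(w)$ for all $j$, and so $z\in\Gamma(w)$.

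If there is no such point, then $\Gamma$ is a KKM mapping. For finite $A\subseteq K$, Fan's lemma [10] on the compact set $\mathrm{co}(B\cup A)$ gives $G\cap\bigcap_{x\in A}\Gamma(x)\ne\emptyset$. By convex compactness, some $z$ belongs to all the sets $\Gamma(x)$, and we take $V=X$.

Now assume that $f(z,y)\notin C$ for some $y\in K$. Choose $v\in\,]z,y[$ with $[z,v]\subseteq V$. By (i) and (iv), $f(z,v)\notin C$. By (iii), $f(u,v)\notin C$ for some $u\in\,]z,v[$. Since $f(u,z)\in-C$, condition (iv) gives $f(u,u)\notin C$, a contradiction. Hence $z\in S_K$. ∎

For Banach spaces, the next result is James's criterion [13]. We do not assume local convexity.

**Theorem 1.** *For a nonempty closed convex subset $K$ of an F-space, the following are equivalent:*

(i) *$K$ is convexly compact;*

(ii) *every sequence in $K$ has a convex cluster point;*

(iii) *$K$ contains no convexly separated sequence.*

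*Proof.* Clearly (i) implies (ii). A convex cluster point of $(x_n)$ is arbitrarily close to $\mathrm{co}\{x_1,\dots,x_n\}$ for large $n$, and it lies in $\overline{\mathrm{co}}\{x_k:k>n\}$. Hence (ii) implies (iii).

(iii) ⇒ (ii). Fix a sequence $\sigma_0$ in $K$. Replacing $K$ by the closed convex hull of $\sigma_0$, we may assume that $K$ has a dense sequence $(q_j)$. For a sequence $\sigma=(x_n)$ in $K$, put

$$r_\sigma(x)=\sup_n\mathrm{dist}\big(x,\mathrm{co}\{x_k:k\ge n\}\big),\quad x\in K.$$

This function is 1-Lipschitz, and its zeros are the convex cluster points of $\sigma$. We need two facts.

First, $\inf_Kr_\sigma=0$ for every $\sigma$. Otherwise $r_\sigma>\theta$ on $K$ for some $\theta>0$. Given $n_1<\dots<n_j$, the compact set $\mathrm{co}\{x_{n_1},\dots,x_{n_j}\}$ is covered by the increasing open sets
$$\{x:\mathrm{dist}(x,\mathrm{co}\{x_k:k\ge n\})>\theta\}.$$
It is therefore contained in the one with $n=n_{j+1}$, for some $n_{j+1}>n_j$. The resulting subsequence is convexly separated, contrary to (iii).

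Second, let $\tau=(y_k)$ satisfy $r_\sigma(y_k)\le2^{-k}$ for all $k\ge m$. By (2) and the convexity of the sets in the definition of $r_\sigma$,

$$r_\sigma(y)\le2^{1-n},\quad\forall y\in\mathrm{co}\{y_k:k\ge n\},\ n\ge m.\tag{3}$$

It follows that $r_\sigma(x)\le r_\tau(x)+2^{1-n}$ for all $n\ge m$. Thus

$$r_\sigma\le r_\tau.\tag{4}$$

We now construct a sequence whose function $r$ is maximal, in the manner of the Brézis–Browder ordering principle [7]. Put $J(\sigma)=\sum_j2^{-j}r_\sigma(q_j)$. Choose $\sigma_1,\sigma_2,\dots$ so that $r_{\sigma_m}\ge r_{\sigma_{m-1}}$ and

$$J(\sigma_m)\ge\sup\{J(\tau):r_\tau\ge r_{\sigma_{m-1}}\}-\frac1m.$$

By the first fact, there are $y_k\in K$ with $r_{\sigma_k}(y_k)\le2^{-k}$. Let $\tau=(y_k)$ and $r=r_\tau$. By (4), $r\ge r_{\sigma_m}$ for every $m$. If $r_{\tau'}\ge r$, then
$$J(\tau')\le J(\sigma_m)+\frac1m\le J(\tau)+\frac1m$$
for every $m\geq1$. Hence $r_{\tau'}$ and $r$ agree at every $q_j$, and so $r_{\tau'}=r$.

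Choose $z_k\in K$ with $r(z_k)\le2^{-k}$, and put $\tau'=(z_k)$. By (4) and maximality, $r_{\tau'}=r$. Suppose that $r(u_j)<2^{-j}$. Then $r_{\tau'}(u_j)<2^{-j}$, so there is
$$u_{j+1}\in\mathrm{co}\{z_k:k\ge j+3\}\quad\text{with}\quad\rho(u_{j+1}-u_j)<2^{-j}.$$
By (3), $r(u_{j+1})<2^{-j-1}$. Starting from $u_1=z_2$, we obtain a convergent sequence whose limit $u\in K$ satisfies $r_{\sigma_0}(u)\le r(u)=0$.

(ii) ⇒ (i). Let $\mathcal F$ be a family of nonempty closed convex subsets of $K$, stable under finite intersections. Put $d(x)=\sup_{F\in\mathcal F}\mathrm{dist}(x,F)$. Using the compactness of polytopes, choose $F_1\supseteq F_2\supseteq\cdots$ in $\mathcal F$ and $x_n\in F_n$ such that

$$\mathrm{dist}(x,F_{n+1})>d(x)-\frac1n,\quad\forall x\in\mathrm{co}\{x_1,\dots,x_n\}.$$

Let $z$ be a convex cluster point of $(x_n)$. Then $z\in F_n$ for all $n$, and $z=\lim u_j$ with $u_j\in\mathrm{co}\{x_1,\dots,x_{n_j}\}$ and $n_j\to\infty$. Therefore $d(u_j)\le\rho(u_j-z)+1/n_j\to0$. Since $d$ is continuous, $d(z)=0$, that is, $z\in\bigcap\mathcal F$. ∎

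**Remark 1.** Without local convexity, convex combinations of points near $u$ can be far from $u$. Averaging an approximate cluster point again may therefore move it a long way. The maximality of $r$ is what allows a better approximation to be found near the previous one.

**Proposition 1.** *A nonempty closed bounded convex subset $K$ of an F-space has the equilibrium property if and only if it is convexly compact. In this case, $K-K$ contains no $\ell_1$-sequence.*

*Proof.* Sufficiency follows from Lemma 1. Suppose that $K$ is not convexly compact. By Theorem 1, some sequence $(x_n)$ in $K$ has no convex cluster point. Put

$$E=\overline{\mathrm{co}}\big((K\times\{1\})\cup\{(x_n,1/n):n\ge1\}\big),\qquad g(x)=\min\{t:(x,t)\in E\}.$$

Then $g:K\to[0,1]$ is convex and lower semicontinuous, and $\inf g=0$.

Assume that $g(x)=0$, and fix $N$. In a sequence of convex combinations tending to $(x,0)$, the total weight of the points with second coordinate at least $1/N$ tends to zero. Since $K$ is bounded, $x\in\overline{\mathrm{co}}\{x_n:n>N\}$. This holds for every $N$, a contradiction. So $g$ has no minimizer. For $c\in C\setminus\{\mathbf 0\}$, the bifunction $f(x,y)=(g(y)-g(x))c$ is admissible and $S_K=\emptyset$.

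Finally, let $K$ be convexly compact and $y_n=u_n-v_n$ with $u_n,v_n\in K$. Choose convex blocks $u_j'$ of $(u_n)$ and a point $u$ with $\rho(u_j'-u)\le2^{-j}$. Let $v_j'$ be the corresponding blocks of $(v_n)$, and choose convergent convex blocks of $(v_j')$. By (2), the corresponding blocks of $(u'_j)$ converge to $u$. Thus $(y_n)$ has convergent convex blocks $y_j''$. Since $(y_j''-y_{j+1}'')/2\to0$, it is not an $\ell_1$-sequence. ∎

## 3. Existence Results for SVEP in the Space $L^0$

Let $(\Omega,\Sigma,P)$ be a probability space, with expectation $\mathbb E$. The space $L^0$ of real random variables is an F-space for $\rho(x)=\mathbb E\min(1,|x|)$. Convergence and boundedness in $L^0$ mean convergence and boundedness in probability.

**Definition 3.** A sequence $(y_j)$ in $L^0$ is *asymptotically 1-stable* if there is $H\in L^0$, with $H\ge0$ and $P(H>0)>0$, such that

$$e^{ity_j}\to e^{-H|t|}\quad\text{weakly in }L^2,\quad\forall t\in\mathbb R.$$

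Such a sequence converges in law to $H\xi$, where $\xi$ is a standard Cauchy variable independent of $H$.

We recall the following result.

**Lemma 2** ([9, Lemma A1.1]). *If $h_j\in L^0$ are nonnegative, then there are $h_j'\in\mathrm{co}\{h_l:l\ge j\}$ converging almost surely to a $[0,\infty]$-valued random variable.*

The selection in the next proof is the one used in [1, 19].

**Lemma 3.** *An asymptotically 1-stable sequence has a subsequence $(y_n)$ such that*
$$\inf\Big\{\rho\Big(\sum a_ny_n\Big):\sum|a_n|=1\Big\}>0.$$

*Proof.* The sequence is bounded in probability, so the maps $t\mapsto e^{ity_j}$ are equicontinuous with values in $L^2$. Hence the weak convergence is uniform for $|t|\le1$ and for test functions in a norm compact subset of $L^2$.

Put $\varepsilon=(1-\mathbb Ee^{-H})/2>0$. We can choose the subsequence inductively so that

$$\Big|\mathbb E\Big[e^{i(a_1y_1+\dots+a_{n-1}y_{n-1})}e^{-bH}\big(e^{ia_ny_n}-e^{-|a_n|H}\big)\Big]\Big|\le\varepsilon2^{-n}$$

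for all $a_1,\dots,a_n\in[-1,1]$ and $b\in[0,1]$.

Let $y=\sum a_ny_n$ with $\sum|a_n|=1$. Take $b=\sum_{l>n}|a_l|$ in the $n$-th inequality. The expectations telescope, and we obtain $|\mathbb Ee^{iy}-\mathbb Ee^{-H}|\le\varepsilon$. Therefore $2\rho(y)\ge|1-\mathbb Ee^{iy}|\ge\varepsilon$. ∎

The following lemma is the main step of this section.

**Lemma 4.** *Let $K\subseteq L^0$ be nonempty, convex and bounded. If its closure is not convexly compact, then $K-K$ contains an asymptotically 1-stable sequence.*

*Proof.* By Theorem 1, the closure of $K$ contains a convexly separated sequence. By (2), a small perturbation gives such a sequence $(x_n)$ in $K$. Let $\theta>0$ be the infimum in Definition 2(iii). Passing to a subsequence does not decrease it. We may assume that $\Sigma$ is generated by the $x_n$, so that $L^2$ is separable.

*Step 1: weak limits.* Since $K$ is bounded and convex,

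$$w(\delta)=\sup\Big\{\big\|1-e^{i\sum a_nx_n}\big\|_2:\sum|a_n|\le\delta\Big\}\to0\quad\text{as }\delta\to0.$$

By a diagonal argument and equicontinuity, we may assume that $e^{itx_n}\to\varphi(t)$ weakly in $L^2$ for every real $t$. Then $|\varphi(t)|\le1$ and $\varphi(-t)=\overline{\varphi(t)}$. Put $g(t)=1-|\varphi(t)|^2$. For a real vector $a=(a_1,\dots,a_k)$, put

$$|a|=\sum_l|a_l|,\qquad Q_a=\sum_lg(a_l),\qquad\Psi_a=\prod_l\big(1-g(a_l)\big).$$

Taking one weak limit at a time, we obtain, for every $Z\in L^2$,

$$\lim_{n_1}\cdots\lim_{n_{2k}}\mathbb E\Big[Z\exp\Big(i\sum_{l=1}^ka_l(x_{n_l}-x_{n_{k+l}})\Big)\Big]=\mathbb E[Z\Psi_a].\tag{5}$$

Consequently,

$$\|\Psi_{ta}-\Psi_{sa}\|_2\le w\big(2|t-s|\,|a|\big).\tag{6}$$

Moreover, (5) with $Z\ge0$ and the inequality $1-\cos mu\le m^2(1-\cos u)$ give $g(mt)\le m^2g(t)$ almost surely, for every integer $m\ge1$.

*Step 2: bounds in probability.* We have $\Psi_a\le e^{-Q_a}$ and $\Psi_{0a}=1$. By (6), $Q_a\to0$ in probability as $|a|\to0$, uniformly in the length of $a$. Since $Q_a\le m^2Q_{a/m}$, the family $\{Q_a:|a|\le M\}$ is bounded in probability for each $M$.

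For a finitely supported positive measure $\nu$ on $(0,\infty)$, let $|\nu|$ be its mass, and put

$$h[\nu]=\sum_s\nu\{s\}\frac{g(s)}s,\qquad e(\nu)=\sum_{s\in\mathrm{supp}\,\nu}s.$$

Let $b$ have $\lceil\nu\{s\}/s\rceil$ entries equal to $s$, for each $s$. Then $h[\nu]\le Q_b$ and $|b|\le|\nu|+e(\nu)$. Thus $h[\nu]$ stays bounded in probability when $|\nu|+e(\nu)$ stays bounded, and it tends to zero in probability when $|\nu|+e(\nu)\to0$.

*Step 3: averaging over scales.* Let $p_1,p_2,\dots$ be the primes. Let $\nu_j$ be the uniform probability measure on

$$\{c_jp_1^{m_1}\cdots p_j^{m_j}:\ m_1,\dots,m_j\in\{0,\dots,j-1\}\},$$

where $c_j>0$ is so small that $e(\nu_j)\le2^{-j}$. Denote by $\nu^t$ the image of $\nu$ under $s\mapsto ts$. For every positive rational $t$, the total variation of $\nu_j^t-\nu_j$ tends to zero.

By Lemma 2, there are $\mu_j\in\mathrm{co}\{\nu_l:l\ge j\}$ with $h[\mu_j]\to H$ almost surely. Since $e(\mu_j)\le2^{1-j}$, Step 2 shows that $H$ is finite almost surely. Fix a positive rational $t$. Step 2, applied to the variation measure of $\mu_j^t-\mu_j$, shows that $h[\mu_j^t]\to H$ in probability.

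Let $a^j$ have $\lfloor\mu_j\{s\}/s\rfloor$ entries equal to $s$, for each $s$. Then $1-2^{1-j}\le|a^j|\le1$. Put $R_j=\sum_{s\in\mathrm{supp}\,\mu_j}g(ts)$. By Step 2, $R_j\to0$ in probability. Also,

$$\big|Q_{ta^j}-t\,h[\mu_j^t]\big|\le R_j,\qquad\max_lg(ta_l^j)\le R_j.$$

Hence $Q_{ta^j}\to tH$ and $\Psi_{ta^j}\to e^{-tH}$ in probability.

For $j\ge2$, let $\lambda^j=a^j/|a^j|$, which is a probability vector. By (6), the evenness of $g$ and the density of the rationals,

$$\Psi_{t\lambda^j}\to e^{-H|t|}\quad\text{in }L^2,\quad\forall t\in\mathbb R.\tag{7}$$

*Step 4: conclusion.* Let $k$ be the length of $\lambda^j$, and consider the points

$$y=\sum_{l=1}^k\lambda_l^j(x_{n_l}-x_{n_{k+l}})\in K-K,\qquad n_1<\dots<n_{2k}.\tag{8}$$

Convex separation gives $\rho(y)\ge\theta$. Since $1-\frac{\sin u}u\ge\frac17\min(1,u^2)$, we have

$$\int_0^1\mathbb E(1-\cos ty)\,dt\ge\frac{\theta^2}7.$$

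By (5), (7) and dominated convergence, $\int_0^1\mathbb E(1-e^{-Ht})\,dt\ge\theta^2/7$. Therefore $P(H>0)>0$.

Let $(Z_l)$ be dense in $L^2$, and let $(t_m)$ enumerate the rationals. By (5), there is $y_j$ of the form (8) with

$$\big|\mathbb E\big[Z_l(e^{it_my_j}-\Psi_{t_m\lambda^j})\big]\big|\le\frac1j,\quad\forall l,m\le j.$$

By (7), $e^{ity_j}\to e^{-H|t|}$ weakly for rational $t$. Equicontinuity extends this to all real $t$. ∎

Now we characterize the closed bounded convex subsets of $L^0$ on which SVEP is always solvable. No sign restriction is imposed, in contrast with [21, Theorem 3.1].

**Theorem 2.** *For a nonempty closed bounded convex set $K\subseteq L^0$, the following are equivalent:*

(i) *$K$ has the equilibrium property;*

(ii) *$K$ is convexly compact;*

(iii) *$K-K$ contains no $\ell_1$-sequence;*

(iv) *$K-K$ contains no asymptotically 1-stable sequence.*

*Proof.* Proposition 1 gives (i) ⇔ (ii) ⇒ (iii). Since $K-K$ is bounded, convex and symmetric, Lemma 3 gives (iii) ⇒ (iv). Lemma 4 gives (iv) ⇒ (ii). ∎

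## 4. Existence Results for SVEP in Locally Bounded Function Spaces

A *quasi-Banach function space* is a linear subspace $X$ of $L^0$ with a complete quasi-norm such that $|x|\le|y|$ and $y\in X$ imply $x\in X$ and $\|x\|\le\|y\|$. Spaces over $\sigma$-finite measures are included, by passing to an equivalent probability measure.

The inclusion $X\subseteq L^0$ is continuous. By the Aoki–Rolewicz theorem [16], we may pass to an equivalent monotone quasi-norm for which $\|\cdot\|^\beta$ is subadditive, for some $\beta\in(0,1]$. In particular, (2) holds for $\|\cdot\|^\beta$.

**Condition L.** Every bounded increasing sequence of nonnegative functions in $X$ converges in $X$.

This condition holds in $L^p$ for $0<p<\infty$.

**Lemma 5.** *Let $X$ be a quasi-Banach function space.*

(a) *If $X$ contains no copy of $c_0$, then Condition L holds.*

(b) *If Condition L holds, then an almost sure limit of a bounded sequence in $X$ belongs to $X$. Moreover, $\|x1_E\|\to0$ as $P(E)\to0$, for each $x\in X$.*

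*Proof.* (a) If Condition L fails, suitable increments $v_n\ge0$ of a bounded increasing sequence satisfy
$$\inf_n\|v_n\|>0,\qquad\sup_N\Big\|\sum_{n\le N}v_n\Big\|<\infty.$$
Then $Te_n=v_n$ defines a continuous operator $T:c_0\to X$. By a theorem of Kalton [15], a continuous operator from $c_0$ into an F-space with $Te_n\not\to0$ is an isomorphism on the closed span of some subsequence of $(e_n)$. Thus $X$ contains $c_0$.

(b) If $(z_n)$ is bounded and $z_n\to z$ almost surely, apply Condition L to $\inf_{k\ge n}|z_k|$, which increases to $|z|$.

Next, let $\sum P(E_n)<\infty$ and put $F_n=\bigcup_{k\ge n}E_k$. Condition L gives $|x|1_{\Omega\setminus F_n}\to|x|$ in $X$, so $\|x1_{E_n}\|\to0$. The second assertion follows by passing to subsequences. ∎

**Theorem 3.** *Let $X$ be a quasi-Banach function space satisfying Condition L, and let $K\subseteq X$ be nonempty, closed, bounded and convex. Then $K$ has the equilibrium property if and only if $K-K$ contains no $\ell_1$-sequence.*

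*Moreover, if $K$ fails the equilibrium property, then $K-K$ contains an asymptotically 1-stable sequence, or $X$ contains an $\ell_1$-sequence of disjointly supported functions.*

*Proof.* Necessity is part of Proposition 1. Suppose that $K$ fails the equilibrium property. By Proposition 1 and Theorem 1, some sequence $(x_n)$ in $K$ has no convex cluster point in $X$.

If $K-K$ contains an asymptotically 1-stable sequence, then Lemma 3 gives a subsequence which is an $\ell_1$-sequence in $X$. Indeed, the upper estimate follows from the boundedness of $K$, and the lower estimate follows from the continuity of $X\subseteq L^0$.

Assume that there is no such sequence. By Lemma 4, the closure of $K$ in $L^0$ is convexly compact. Hence there are $z_n\in\mathrm{co}\{x_k:k\ge n\}$ converging almost surely to some $z$. By Lemma 5, $z\in X$. Put $w_n=z_n-z$. The absolutely convex hull of $(w_n)$ is bounded in $X$.

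We use the disjointification method of Kadec and Pełczyński [14]. Let $v=\sum_{n=1}^\infty2^{-n}|w_n|\in X$. Since $w_n\to0$ almost surely, Lemma 5(b) allows us to pass to a subsequence and to find sets $E_n$ such that

$$|w_n|\le2^{-n}v\ \text{ outside }E_n,\qquad\|w_n1_{E_m}\|\le2^{-m}\ \text{ for }n<m.$$

Let $d_n$ equal $w_n$ on $E_n\setminus\bigcup_{m>n}E_m$ and zero elsewhere. The $d_n$ are disjointly supported, and

$$\sum_n\|w_n-d_n\|^\beta<\infty.\tag{9}$$

If $0\in\overline{\mathrm{co}}\{d_n:n\ge N\}$ for every $N$, then (2) and (9) show that $z$ is a convex cluster point of $(x_n)$ in $X$. This is excluded. So there are $N$ and $\eta>0$ such that every convex combination of $(d_n)_{n\ge N}$ has quasi-norm at least $\eta$. By disjointness,

$$\Big\|\sum_{n\ge N}a_nd_n\Big\|=\Big\|\sum_{n\ge N}|a_n|d_n\Big\|\ge\eta\sum_{n\ge N}|a_n|.$$

The upper estimate follows from (9) and the boundedness of the absolutely convex hull of $(w_n)$. Thus $(d_n)_{n\ge N}$ is an $\ell_1$-sequence. By (2) and (9), so is a tail of $(w_n)$. Consequently, a tail of $z_{2n}-z_{2n+1}=w_{2n}-w_{2n+1}$ is an $\ell_1$-sequence in $K-K$. ∎

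We can now answer the question of the introduction. Statement (iii) below is the existence result [2, Proposition 2], with the compact set $D$ replaced by a bounded one.

**Theorem 4.** *For a quasi-Banach function space $X$, the following are equivalent:*

(i) *$X$ contains no isomorphic copy of $c_0$ and no isomorphic copy of $\ell_1$;*

(ii) *every nonempty closed bounded convex subset of $X$ has the equilibrium property;*

(iii) *$S_K\ne\emptyset$ whenever $K\subseteq X$ is closed and convex, $f$ is admissible, and there are a bounded set $D$ and a nonempty compact convex set $B\subseteq K$ such that*
$$\forall y\in K\setminus D,\ \exists x\in B\ \text{ with }\ f(x,y)\notin-C.$$

*Proof.* (i) ⇒ (ii) follows from Lemma 5(a) and Theorem 3.

Assume (ii). In the setting of (iii), the closed convex set $\bigcap_{x\in B}\Gamma(x)$ is contained in $D$. By Proposition 1, it is empty or convexly compact, and Lemma 1 gives (iii). Taking $D=K$ shows that (iii) implies (ii).

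Finally, the unit vectors of $\ell_1$ and the vectors $e_1+\dots+e_n$ of $c_0$ form convexly separated sequences with bounded convex hulls. Isomorphic embeddings preserve these properties. By Theorem 1 and Proposition 1, (ii) implies (i). ∎

We say that $X$ has the *bounded equilibrium property* if Theorem 4(ii) holds.

**Remark 2.**

(a) By Theorem 3, a closed subspace of $L^p$, $0<p<1$, has the bounded equilibrium property if and only if it contains no copy of $\ell_1$.

(b) Theorem 4 does not extend to all complete locally bounded spaces. The James space is a nonreflexive Banach space containing neither $c_0$ nor $\ell_1$, and its unit ball is not convexly compact.

A function space on $(0,1)$ is *rearrangement invariant* if membership and the quasi-norm depend only on the distribution of $|x|$. For such spaces, the criterion can be made more explicit.

**Corollary 1.** *A nonzero rearrangement invariant quasi-Banach function space $X$ on $(0,1)$ has the bounded equilibrium property if and only if it satisfies Condition L, contains no disjointly supported $\ell_1$-sequence, and does not contain the function $t\mapsto1/t$.*

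*Proof.* The first two conditions are necessary by Theorem 4 and Lemma 5(a). If $1/t\in X$, then $X$ contains independent standard Cauchy variables $\xi_n$. Since $\sum a_n\xi_n$ has the law of $(\sum|a_n|)\xi_1$, they form an $\ell_1$-sequence. So the third condition is also necessary.

Conversely, assume the first two conditions and suppose that the property fails. By Theorem 3, $X$ contains a bounded asymptotically 1-stable sequence $(y_j)$. It converges in law to $H\xi$, so the decreasing rearrangements $y_j^*$ converge almost everywhere to $(H\xi)^*$. By Lemma 5(b), $(H\xi)^*\in X$.

Since $P(H>0)>0$, there is $c>0$ with $P(|H\xi|>s)\ge c/s$ for all $s\ge1$. Hence $(H\xi)^*(t)\ge c/t$ for small $t$. As $X$ contains the bounded functions, $1/t\in X$. ∎

For $0<p<\infty$, the Lorentz space $L^{p,q}(0,1)$ is defined by

$$\|x\|^q=\int_0^\infty s^{q-1}P(|x|>s)^{q/p}\,ds\quad(0<q<\infty),$$

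and by $\|x\|=\sup_ssP(|x|>s)^{1/p}$ for $q=\infty$. Here $P$ is Lebesgue measure.

**Corollary 2.** *Let $0<p<\infty$ and $0<q\le\infty$. Then $L^{p,q}(0,1)$ has the bounded equilibrium property if and only if $p\ge1$ and $q\notin\{1,\infty\}$.*

*Proof.* For $q=\infty$, the restrictions of $t^{-1/p}$ to the intervals $(2^{-n},2^{1-n})$ span a copy of $c_0$.

Let $q<\infty$. Condition L follows from the monotone and dominated convergence theorems. Also, $1/t\in L^{p,q}$ if and only if $p<1$. By Corollary 1, it remains to show that a disjointly supported $\ell_1$-sequence exists if and only if $q=1$. This is standard (compare [8]), and we include the argument.

Let $(d_n)$ be disjointly supported nonzero simple functions. Put
$$\delta_n=P(d_n\ne0),\qquad\varepsilon_n=P(|d_n|=\max|d_n|).$$
Since $\delta_n\to0$, we may pass to a subsequence with $\delta_{n+1}\le\varepsilon_n/2$. For any coefficients $a_n$ and any $s>0$, the number $P_n=P(|a_nd_n|>s)$ is zero or lies in $[\varepsilon_n,\delta_n]$. Hence each nonzero $P_n$ is at most half the preceding nonzero one.

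Both $(\sum P_n)^{q/p}$ and $\sum P_n^{q/p}$ are therefore comparable to the $(q/p)$-th power of the first nonzero term. Integration gives

$$\Big\|\sum a_nd_n\Big\|^q\asymp\sum|a_n|^q\|d_n\|^q,$$

with constants depending only on $p$ and $q$.

For $q=1$, normalized functions give an $\ell_1$-sequence. Conversely, by (2) and the density of simple functions, a disjointly supported $\ell_1$-sequence can be replaced by one consisting of simple functions. The last estimate then forces $q=1$. ∎

For $1<q<\infty$, the space $L^{1,q}(0,1)$ has no nonzero continuous linear functional [11, Section 1.4]. Corollary 2 shows that SVEP is nevertheless solvable, for every admissible bifunction, on each of its nonempty closed bounded convex subsets. The final example shows that these sets cannot all be reduced to nonnegative or $L^1$-bounded ones.

**Example 1.** Let $1<q<\infty$. Let $\zeta_n$ be independent, identically distributed symmetric variables on $(0,1)$ with
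$$P(|\zeta_n|>s)=\frac1{s\ln s},\quad\forall s\ge e.$$
Integration of the tail gives $\mathbb E[\zeta_1^2;|\zeta_1|\le u]\le cu/\ln u$ for $u\ge e$ and some constant $c$.

Consider a convex combination $x=\sum\lambda_n\zeta_n$ with positive weights, and let $s\ge e$. Truncate $\zeta_n$ at $s/\lambda_n$. By symmetry and Chebyshev's inequality,

$$P(|x|>s)\le\sum_nP\Big(|\zeta_1|>\frac s{\lambda_n}\Big)+\frac1{s^2}\sum_n\lambda_n^2\,\mathbb E\Big[\zeta_1^2;|\zeta_1|\le\frac s{\lambda_n}\Big]\le\frac{1+c}{s\ln s}.$$

Since $q>1$, the closed convex hull $K$ of $(\zeta_n)$ in $L^{1,q}(0,1)$ is bounded. By Corollary 2, it has the equilibrium property.

The set $K$ is not compact, because no subsequence of $(\zeta_n)$ converges in probability. It lies in no translate of the nonnegative cone of $L^0$, because $\inf_n\zeta_n=-\infty$ almost surely. Finally, $\mathbb E|\zeta_1|=\infty$, so $n^{-1}\sum_{k\le n}|\zeta_k|\to\infty$ almost surely. By Fatou's lemma, $K$ is not bounded in $L^1(P')$ for any probability measure $P'$ equivalent to $P$.
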